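\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Convergence of Group Hard Thresholding via Nested Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Differential equations that share their terms but not their coefficients can be identified jointly by group-sparse regression. Schaeffer, Tran, and Ward gave a thresholding algorithm for this problem, with a theorem on its convergence to local minimizers. We give a short, self-contained proof of that theorem. One inequality shows that the objective never increases, and that it drops whenever a new row is selected. The objective takes finitely many values along the iteration, so the selected sets are eventually nested, and hence eventually constant. The argument also gives more: once a solution is fixed for each least-squares subproblem, the algorithm stops at a local minimizer after finitely many steps, whether or not the dictionary is coercive.
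\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

An unknown differential equation can be learned from data by fitting the observed velocities with a few functions from a large dictionary \cite{brunton}. When several data sets obey one law with different parameters, the same functions should be selected for all of them. Schaeffer, Tran, and Ward \cite{stw} imposed this with an $\ell^{2,0}$ penalty. Their algorithm selects rows of the coefficient matrix by thresholding a gradient step, and then refits those rows by least squares. Their main theorem \cite[Theorem 4.1]{stw} asserts that the objective is nonincreasing, that there are subsequences converging to local minimizers, and that the whole sequence converges to a local minimizer when the dictionary is coercive.

Convergence proofs for methods of this kind usually control the distance between consecutive iterates. In \cite{stw}, following \cite{blumensath}, a surrogate function is minimized and each step is split in two. The two pieces are bounded by separate telescoping sums, one using a strict bound on the norm of the dictionary and the other using coercivity. A row-wise analogue of a lemma from \cite{blumensath} is then invoked to obtain a convergent subsequence. In \cite{lu}, thresholding without refitting is treated by showing that the steps tend to zero while the nonzero entries stay away from zero, which reduces the problem to projected gradient descent. A group version appears in \cite{yeli}, and an approach through the Kurdyka--{\L}ojasiewicz inequality in \cite{hu}. In \cite{jiao}, a group active-set method with continuation is shown to terminate under coherence and noise conditions.

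Three earlier arguments are closer to ours, and we borrow from each. In \cite{foucart}, Foucart used the finiteness of the family of supports to prove that hard thresholding pursuit, which keeps a prescribed number of entries, terminates; see also \cite{yuan}. There, cycles are excluded by a step-length estimate that requires a strict bound on the step size. In \cite{zhang}, Zhang and Schaeffer proved termination of the algorithm of \cite{brunton} from the fact that its supports are nested by construction. They obtained descent by weighing the discarded entries against the penalty. In \cite{nikolova}, Nikolova showed that least-squares solutions on a fixed support are local minimizers of the $\ell^0$-penalized objective. We also use the standard quadratic majorization of \cite{daubechies,blumensath}.

The supports in the algorithm of \cite{stw} need not be nested, since rows can enter as well as leave. The observation behind this work is that \emph{a row cannot enter without lowering the objective}, so the supports become nested once the objective stops changing. This replaces all estimates on step lengths. The resulting proof has no telescoping sums, no coercivity constant, no strict norm bound, and no appeal to an outside lemma.

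Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:guarantees} gives the criterion for local minimality. Section~\ref{sec:method} states the algorithm and the theorem. Two examples in Section~\ref{sec:results} explain the hypotheses, and Section~\ref{sec:conclusion} concludes. The proof consists of Proposition~\ref{prop:local} and the Appendix.

\section{Problem Statement}\label{sec:problem}

For each source $i=1,\ldots,m$, we are given a dictionary $D^{(i)}\in\mathbb{R}^{\ell_i\times\overline{n}}$ and a velocity vector $V^{(i)}\in\mathbb{R}^{\ell_i}$. In the application, the columns of $D^{(i)}$ are monomials sampled along a trajectory, but here they are arbitrary. The unknown is a matrix $C\in\mathbb{R}^{\overline{n}\times m}$, with columns $c^{(i)}$ and rows $C_r$. As in \cite{stw}, write
\[
D\star C:=\left[D^{(1)}c^{(1)},\ldots,D^{(m)}c^{(m)}\right],\qquad V:=\left[V^{(1)},\ldots,V^{(m)}\right].
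\]
We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the Euclidean inner product and norm over all entries. The adjoint of $D\star$ is $D^T\star$, which applies $(D^{(i)})^T$ to the $i$th block.

Let $\supp(C):=\{r: C_r\neq0\}$ and $\|C\|_{2,0}:=|\supp(C)|$. For a penalty weight $\gamma>0$, the function to be minimized is
\begin{equation}
\boxed{F(C):=Q(C)+\gamma\|C\|_{2,0},\qquad\text{where}\quad Q(C):=\|D\star C-V\|_2^2.}
\end{equation}
We keep the standing normalization of \cite[Section 4]{stw}, that every $(D^{(i)})^TD^{(i)}$ has spectral norm at most one. Equivalently,
\begin{equation}
\|D\star A\|_2\leq\|A\|_2\qquad\text{for all } A\in\mathbb{R}^{\overline{n}\times m}.
\label{eq:scale}
\end{equation}

\section{Convergence Guarantees}\label{sec:guarantees}

For $S\subseteq\{1,\ldots,\overline{n}\}$, let $\mathcal{L}(S)$ be the set of minimizers of $Q$ over the subspace $\{C:\supp(C)\subseteq S\}$. These are the elements of that subspace that $D\star$ sends to the orthogonal projection of $V$ onto the image of the subspace. Thus $\mathcal{L}(S)$ is nonempty and closed. It is a single point if $D$ is \emph{coercive on $S$}, meaning that $\|D\star C\|_2\geq\delta\|C\|_2$ on the subspace for some $\delta>0$. A \emph{coercive} dictionary is one that is coercive on every $S$.

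The following is the row-wise form of \cite[Proposition 2.3]{nikolova}; see also \cite[Lemma 3.1]{yeli}.

\begin{proposition}\label{prop:local}
Every $C\in\mathcal{L}(S)$ is a local minimizer of $F$.
\end{proposition}

\begin{proof}
By continuity, every $X$ near $C$ satisfies $\supp(X)\supseteq\supp(C)$ and $Q(X)>Q(C)-\gamma$. If the two supports are equal, then the penalties agree, and $Q(X)\geq Q(C)$ because $\supp(X)\subseteq S$. Otherwise, the penalty of $X$ exceeds that of $C$ by at least $\gamma$. In both cases $F(X)\geq F(C)$.
\end{proof}

\section{Numerical Method}\label{sec:method}

Let $H_{\sqrt\gamma}$ set to zero each row of norm at most $\sqrt\gamma$ and leave the other rows unchanged. From an arbitrary $C^0$, the algorithm of \cite{stw} computes, for $k\geq0$,
\begin{equation}
\boxed{\begin{aligned}
G^k&=C^k+D^T\star(V-D\star C^k),\\
S^{k+1}&=\supp\left(H_{\sqrt\gamma}(G^k)\right)=\left\{r:\|G^k_r\|_2^2>\gamma\right\},\\
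C^{k+1}&\in\mathcal{L}(S^{k+1}).
\end{aligned}}
\label{eq:scheme}
\end{equation}
In \cite{stw}, the last line is written as an equality, with $C^{k+1}$ the argmin of the least-squares problem on $S^{k+1}$. Accordingly, call the refit \emph{single-valued} if the same set always returns the same solution, for example the solution of minimum norm. To cover every reading of the argmin, we also allow refits that are not single-valued.

\begin{theorem}\label{thm:main}
Assume Equation~\eqref{eq:scale}, and let $C^k$ be any sequence satisfying Equation~\eqref{eq:scheme}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $F(C^{k+1})\leq F(C^k)$ for all $k\geq0$.
\item The sets $S^k$ are eventually equal to one set $S$, and the limit of every convergent subsequence of $C^k$ is a local minimizer of $F$.
\item If the refit is single-valued, or if $D$ is coercive (even just on $S$), then $C^k$ is eventually constant and equal to a local minimizer of $F$.
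\end{enumerate}
\end{theorem}

The proof is given in the Appendix. Parts (i) and (iii) contain all three assertions of \cite[Theorem 4.1]{stw}, with finite termination in place of both convergence statements. If the argmin may instead change between visits to the same set, then (ii) still gives a subsequence converging to a local minimizer unless $\|C^k\|_2\to\infty$. Section~\ref{sec:results} shows that unrestricted choices can produce this exception, so some convention on the argmin is necessary for the non-coercive assertion of \cite{stw}.

The limit in (iii) is also a fixed point of thresholding without refitting. Indeed, when $S^{k+1}=S^k$, the normal equations give $G^k_r=C^k_r$ for $r\in S^k$, and therefore $H_{\sqrt\gamma}(G^k)=C^k$.

\section{Computational Results}\label{sec:results}

Both examples are exact calculations with $m=1$ and $\gamma=1$. Neither is used in the proof.

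\medskip

\noindent\textbf{The Normalization.} Take scalars $D=V=d$ and start from $C^0=1$. Then $G^0=1$ and $C^1=0$, so $F(C^0)=1$ and $F(C^1)=d^2$. For $d=1$, the iterate moves while the objective stays fixed. Hence Equation~\eqref{eq:scale} does not imply the usual estimate $F(C^k)-F(C^{k+1})\geq c\|C^{k+1}-C^k\|_2^2$ with $c>0$, even for a coercive dictionary. For $d>1$, we get $G^1=d^2>1$ and $C^2=1$, so the iterates alternate between $1$ and $0$. Thus the constant in Equation~\eqref{eq:scale} cannot be increased.

\medskip

\noindent\textbf{The Choice of Refit.} Take $D=\left[\frac12,\frac12\right]$, $V=0$, and $C^k=(k+2)\,[1,-1]^T$. Then $G^k=C^k$, both rows are always selected, and $Q(C^k)=0$. This sequence satisfies Equation~\eqref{eq:scheme} but has no convergent subsequence, because it returns ever larger solutions of the same least-squares problem.

\section{Conclusion}\label{sec:conclusion}

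The convergence theorem of \cite{stw} follows from one descent inequality and the finiteness of the family of supports. The same argument gives finite termination, up to and including the critical scaling of the dictionary. The only role of coercivity is to make the least-squares solution unique.

\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1: \emph{The objective never increases, and it drops if a row enters.} Fix $k\geq0$ and write $C=C^k$, $G=G^k$, $R=\supp(C)$, and $T=S^{k+1}$. Let $X=H_{\sqrt\gamma}(G)$, which equals $G$ on the rows in $T$ and vanishes elsewhere. Expanding the square and using Equation~\eqref{eq:scale},
\begin{align*}
Q(X)-Q(C)&=\|D\star(X-C)\|_2^2-2\langle X-C,\,G-C\rangle\\
&\leq\|X-G\|_2^2-\|C-G\|_2^2\\
&\leq\sum_{r\notin T}\|G_r\|_2^2-\sum_{r\notin R}\|G_r\|_2^2,
\end{align*}
where the last line keeps only those rows of $C-G$ on which $C$ vanishes. Since $C^{k+1}\in\mathcal{L}(T)$, we have $F(C^{k+1})\leq Q(X)+\gamma|T|$. Subtracting $F(C)=Q(C)+\gamma|R|$ gives
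\begin{equation}
F(C^{k+1})-F(C^k)\leq\sum_{r\in R\setminus T}\left(\|G_r\|_2^2-\gamma\right)+\sum_{r\in T\setminus R}\left(\gamma-\|G_r\|_2^2\right).
\end{equation}
By the definition of $T$, every term of the first sum is nonpositive and every term of the second is negative. This proves (i), and shows that $F(C^{k+1})=F(C^k)$ forces $S^{k+1}\subseteq\supp(C^k)$.

\medskip

Part 2: \emph{The supports stabilize.} For $k\geq1$, the number $Q(C^k)$ is determined by the set $S^k$, and $\|C^k\|_{2,0}\in\{0,\ldots,\overline{n}\}$. So the nonincreasing sequence $F(C^k)$ takes finitely many values, and is eventually constant. From then on, Part 1 gives
\[
S^{k+1}\subseteq\supp(C^k)\subseteq S^k.
\]
A decreasing sequence of finite sets is eventually constant, so there is a set $S$ with $S^k=S$ and $C^k\in\mathcal{L}(S)$ for all large $k$. The set $\mathcal{L}(S)$ is closed and, by Proposition~\ref{prop:local}, consists of local minimizers. This proves (ii). Under either hypothesis of (iii), the refit returns the same point of $\mathcal{L}(S)$ every time, which proves (iii).
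\end{proof}

\end{document}
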